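# Output Feedback Performance Control under Amplitude and Rate Limits: Explicit Feasibility and Near-Optimal Worst-Case Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tracking for uncertain single-input nonlinear systems in normal form with bounded-input-bounded-state internal dynamics. The input is limited in amplitude and rate, and only the output error is measured. First, under an explicit feasibility condition, a simple controller keeps the surface error in a funnel computed in advance. The condition is strictly weaker than that of the recent separation theorem of Trakas and Bechlioulis, and convergence does not require saturation to cease. Second, for classes of plants with bounded load and input gain, we determine the best worst-case accuracy of any deterministic controller. The answer is exact for the surface error, and holds up to factors depending only on the relative degree for the output error. Third, for relative degree at least two and noise-free measurements, one switched output feedback attains the optimal output accuracy on such classes, within a preassigned tolerance, from every initial state. It knows neither the bounds nor the control direction. The amplitude limit must exceed the load bound, and the upper bounds on load and gain must be at least the tolerance.

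**Index Terms:** Prescribed performance control; output feedback; input constraints; performance limitations; switching control.

## I. Introduction

An actuator with limited amplitude and rate cannot enforce arbitrary tracking specifications. If the plant is uncertain and the derivatives of the error are not measured, a designer needs to know which specifications remain feasible and how much the missing information costs.

Prescribed performance control [2] and funnel control [3] confine the error to a chosen envelope without a plant model. Derivative-free versions use high-gain observers [4] or input filters [5], but do not treat given actuator limits. Under hard limits, the envelope can be widened during saturation [6]–[8]. These designs use error derivatives, and the widened envelope need not be bounded without further assumptions. The output-feedback scheme of [9] handles amplitude limits for plants that are input-to-state (practically) stable. Amplitude requirements for second-order systems are derived in [10], and known integrator chains are globally stabilized under amplitude and rate bounds in [11].

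The closest result is Theorem 2 of Trakas and Bechlioulis [1], which combines both limits with output feedback. It proves boundedness and an adaptive funnel bound under implicit feasibility conditions. Computing the size of the funnel in advance is left open in [1, Remark 2]. The prescribed accuracy is obtained only under further conditions on the closed-loop trajectory, which keep the saturations inactive.

We improve that theorem using different controllers. Let $n$ be the relative degree and $\bar u,\bar r$ the amplitude and rate limits. The *load* is the input that would make the $n$-th derivative of the error vanish. The contributions are the following.

- For the system class of [1], Theorem 1 gives boundedness, an a priori funnel and convergence under an explicit condition. It permits persistent saturation and small measurement noise. The hypotheses of [1] imply an extreme case of this condition, in which every admissible input keeps the plant bounded (Remark 2).
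- For load bounded by $\bar q<\bar u$ and gain in $[g_1,g_2]$, Theorem 2 shows that the best worst-case ultimate error of any deterministic controller equals
$$\Phi_0=\frac{(g_2\bar q^{\,2}/\bar r)^n}{(g_1\min\{\bar q,\bar u-\bar q\})^{n-1}}$$
up to factors depending only on $n$. For the surface error, Corollary 1 gives an exact threshold and shows that Theorem 1 reaches it.
- For $n\ge2$, noise-free measurements and a tolerance $\eta>0$, Theorem 3 gives one globally convergent output feedback that depends only on $(n,\bar u,\bar r,\eta)$. On every such class with $\bar q,g_2\ge\eta$, its ultimate error is within $\eta$ of the optimum for a fully informed controller.

Several tools are classical. The observer argument follows [12]. The switching curve in Section III is related to second-order sliding modes [13]. The trade-off between rate and error for one integrator with known gain is the subject of averaging level control [14], [15], and we claim no novelty for that case. We also use invariant sets for optimal disturbance rejection [16], [17], a one-sided derivative inequality of Hörmander's type [18], and dilations as in Korobov's method [19]. Switching through a list of controllers goes back to [20]. Preferring the unrefuted model with the best guarantee is an idea of Sokolov, developed for discrete-time plants [21].

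Section II states the problem and Section III presents the basic design. Section IV proves the main results, Section V gives an example, and Section VI concludes.

## II. Problem Statement and Preliminaries

Consider
$$\dot z=f_0(x,z,d),\qquad \dot x=Ax+B[f(x,z,d)+g(x,z,d)u],\qquad y=x_1. \tag{1}$$
Here $(A,B)$ is the chain of $n$ integrators, $f_0,f,g$ are locally Lipschitz, and $d$ is bounded and piecewise continuous. An input is *admissible* if it takes values in $\mathcal U=[-\bar u,\bar u]$ and is $\bar r$-Lipschitz. For a reference $y_r$, put $x_d=(y_r,\dots,y_r^{(n-1)})$ and $e=x-x_d$.

We seek an admissible input, generated from $e_1$ alone, such that:

- the closed-loop signals are bounded;
- the error evolves in a performance funnel;
- the ultimate error is as small as the actuator permits.

**Assumption 1.** The gain satisfies $\inf g>0$.

**Assumption 2.** There are a positive definite, radially unbounded $C^1$ function $V_0$ and a continuous $\varphi\ge0$ such that $\nabla V_0(z)^Tf_0(x,z,d)\le0$ whenever $\|z\|\ge\varphi(x,d)$.

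**Assumption 3.** The reference is $C^n$, and $y_r,\dots,y_r^{(n)}$ are bounded.

*Remark 1.* These are the standing assumptions of [1]. Assumption 2 bounds $z$ in terms of $z(0)$ and bounds on $x$ and $d$. Theorem 3 also allows $g<0$.

### A. Notations

The norm is Euclidean, $v_+=\max\{v,0\}$, and $\operatorname{sat}_b$ is the projection onto $[-b,b]$. A vector $p$ is *normal* to a compact convex set $K$ at $\chi\in K$ if $\chi$ maximizes $p^T\chi$ over $K$. The nearest-point map $\Pi_K$ is 1-Lipschitz. The vector $\zeta-\Pi_K\zeta$ is normal at $\Pi_K\zeta$ and is the gradient of $\frac12\operatorname{dist}(\zeta,K)^2$.

### B. Preliminaries on Feasible Performance

With the load $q=(y_r^{(n)}-f)/g$, the error obeys
$$\dot e=Ae+Bg(u-q). \tag{2}$$
Given $\lambda_1,\dots,\lambda_{n-1}>0$, let $s_1=e_1$ and $s_{i+1}=\dot s_i+\lambda_is_i$. The *surface error* is $s=s_n=w^Te$, where $w=(\omega_1,\dots,\omega_{n-1},1)$. Up to a constant factor, this is the metric of [1]. It satisfies
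$$\dot s=g(u-q_s),\qquad q_s=q-\frac1g\sum_{j=1}^{n-1}\omega_je_{j+1}. \tag{3}$$
If all $\lambda_i=\lambda$, expanding $((d/dt+\lambda)-\lambda)^n$ gives
$$\dot s-e_1^{(n)}=(n-1)\lambda s-\sum_{j=0}^{n-2}\binom nj(-\lambda)^{n-j}s_{j+1}. \tag{4}$$

Put $t_u=\bar u/\bar r$. Taylor's formula and equivalence of norms on polynomials give $k_I=k_I(n,t_u)$ such that, on every interval of length $t_u$,
$$\sup\|e\|\le k_I\big(\sup|e_1|+\operatorname{ess\,sup}|e_1^{(n)}|\big). \tag{5}$$

A *class* is a triple $\pi=(\bar q,g_1,g_2)$ with $\bar q>0$ and $0<g_1\le g_2$. Its signals are the piecewise continuous functions $W=(q,g)$ with values in
$$\mathcal W_\pi=[-\bar q,\bar q]\times[g_1,g_2].$$
All of them occur in (1): take $y_r=0$, $f_0=-z$, $g=\max\{d_2,g_1\}$, $f=-gd_1$ and $d=W$.

A *strategy* consists of an initial state $(e(0),u(0))$ and a causal map from these signals to admissible inputs. Causality means that signals agreeing on $[0,t)$ produce inputs agreeing on $[0,t]$. The *best feasible accuracy* is
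$$E^*(\pi)=\inf_{\text{strategies}}\ \sup_W\ \limsup_{t\to\infty}|e_1(t)|.$$
This benchmark covers every well-posed deterministic controller, even one that knows $\pi$, measures the full state and chooses the initial condition.

## III. Controller and Observer Design

### A. State Feedback Controller

*Step 1.* Fix a compact set of initial conditions with $u(0)\in\mathcal U$, and levels $0<\rho_\infty<\bar\rho$. Let $\Omega$ be a compact set that contains $(z,e,x_d,y_r^{(n)},d)$ on every initial time interval on which $|s|\le\bar\rho$. Such a set follows from Assumptions 2 and 3 and the recursion
$$\sup|s_i|\le\max\{|s_i(0)|,\ \sup|s_{i+1}|/\lambda_i\}. \tag{6}$$
Choose $G\ge\max_\Omega g$.

*Step 2.* For $c\ge0$ and $\mu>0$, define
$$u_d=\operatorname{sat}_{\bar u}\big(u-\hat s-c\,u|u|\big),\qquad \dot u=\bar r\operatorname{sat}_1\!\Big(\frac{u_d-u}{\mu}\Big), \tag{7}$$
where $\hat s=s$ under state feedback. The input is admissible for any $\hat s$, since $u$ moves toward $u_d\in\mathcal U$ at rate at most $\bar r$.

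*Step 3.* For $U\in[-\bar u,\bar u)$, define
$$P_\pm=\pm s+\frac{G}{2\bar r}(U\pm u)_+^2,\qquad D=\frac{G}{2\bar r}(U+\bar u)^2,$$
$$\sigma=\max_{-U\le v\le\bar u}\Big\{\frac{G}{2\bar r}(U+v)^2-c\,v|v|\Big\}.$$
Thus $P_\pm$ adds to $\pm s$ the overshoot that may accumulate while $u$ travels to $\mp U$. The design is *feasible* if, for some such $U$ and some $m>0$:

- **(F1)** $g(U\pm q_s)\ge m$ at the points of $\Omega$ where $\pm s\ge\rho_\infty-D$;
- **(F2)** $P_\pm<\bar\rho$ on the initial set;
- **(F3)** $\Delta:=\rho_\infty-\sigma>0$.

Condition (F1) holds for some $m$ whenever $\max_\Omega|q_s|<U$. Moreover,
$$\sigma=cU^2\qquad\text{if } U\ge0\text{ and }c\ge G/\bar r. \tag{8}$$
Indeed, $\frac12(U+v)^2-v|v|$ equals $U^2-\frac12(v-U)^2$ for $v\ge0$. On $[-U,0]$ it is convex, with endpoint values $U^2$ and $U^2/2$. Hence $\sigma\le cU^2$, and $v=-U$ gives equality.

**Lemma 1.** *Let the design be feasible and $\mu\le\min\{\bar u-U,\Delta/2\}$. At almost every time at which the signals lie in $\Omega$ and $|\hat s-s|\le\Delta/2$,*
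$$P_\pm>\rho_\infty\quad\Longrightarrow\quad\dot P_\pm\le-m.$$

*Proof.* By symmetry, consider $P_+>\rho_\infty$. Then $s>\rho_\infty-D$, so (F1) gives
$$\dot s=g(U+u)-g(U+q_s)\le G(U+u)_+-m.$$
If $u\le-U$, then $\dot P_+=\dot s\le-m$.

Otherwise $u\ge-\bar u+\mu$, and
$$\hat s+cu|u|\ge P_+-\sigma-\Delta/2\ge\mu.$$
Therefore $u_d\le u-\mu$ and $\dot u=-\bar r$. It follows that $\dot P_+=\dot s-G(U+u)\le-m$. ∎

### B. High-Gain Observer

Let $e_1+\nu$ be measured, where $\nu$ is piecewise continuous and $|\nu|\le N$. With $\gamma_i=\binom ni$ and $0<\epsilon\le1$, use
$$\dot{\hat e}_i=\hat e_{i+1}+\gamma_i\epsilon^{-i}(e_1+\nu-\hat e_1),\qquad i=1,\dots,n,\qquad \hat e_{n+1}=0. \tag{9}$$

**Lemma 2.** *There is $k_o=k_o(n)$ such that, as long as $|e_1^{(n)}|\le L$,*
$$\|e(t)-\hat e(t)\|\le k_o\Big(\epsilon^{1-n}\exp\!\big(-\tfrac t{2\epsilon}\big)\|e(0)-\hat e(0)\|+\epsilon L+\epsilon^{1-n}N\Big).$$

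*Proof.* The variables $\xi_i=\epsilon^{i-1}(e_i-\hat e_i)$ satisfy
$$\epsilon\dot\xi=A_o\xi+\epsilon^nBe_1^{(n)}-\gamma\nu,$$
where $A_o$ depends only on $n$ and has all eigenvalues equal to $-1$. Thus $\|\exp(A_ot)\|$ is at most a constant times $\exp(-t/2)$. Apply variation of constants and $\|\xi\|\le\|e-\hat e\|\le\epsilon^{1-n}\|\xi\|$. ∎

## IV. Main Results

### A. Output-Feedback Controller and Performance Recovery

Combine (7) and (9) through $\hat s=w^T\hat e$, with $\hat e(0)$ in a compact set. Let $P_0$ and $R_0$ be the largest initial values of $\max_\pm P_\pm$ and $\|e-\hat e\|$. Put
$$L=\max_\Omega g(\bar u+|q|),\qquad L_P=\max_\Omega g(\bar u+|q_s|)+2G\bar u,\qquad \tau=\frac{\bar\rho-P_0}{2(L_P+m)}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (F1)–(F3) hold, that $\mu\le\min\{\bar u-U,\Delta/2\}$, and that*
$$k_o\|w\|\Big(\epsilon^{1-n}\exp\!\big(-\tfrac\tau{2\epsilon}\big)R_0+\epsilon L+\epsilon^{1-n}N\Big)\le\frac\Delta2. \tag{10}$$
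*For $N=0$, (10) holds for all sufficiently small $\epsilon$. Then:*

1. *The solution is global, all signals are bounded, and the input is admissible.*
2. *For all $t\ge0$,*
$$|s(t)|\le\max_\pm P_\pm(t)\le\rho(t):=\max\{\bar\rho-mt,\rho_\infty\}.$$
3. *For every $0<l<\min_i\lambda_i$ there is $C_l$ such that*
$$|e_1(t)|\le C_l\exp(-lt)+\rho_\infty\Big/\prod_{i=1}^{n-1}\lambda_i.$$

*Proof. Phase A.* The closed loop is locally Lipschitz in the state and piecewise continuous in time. Let $[0,t^*)$ be the maximal interval on which its solution exists and $|s|<\bar\rho$. On this interval the signals lie in $\Omega$, so $|e_1^{(n)}|\le L$ and $|\dot P_\pm|\le L_P$.

*Phase B.* Put $\rho_1=(P_0+\bar\rho)/2$ and consider $t<t^*$. For $t\le\tau$,
$$P_\pm(t)\le P_0+L_Pt\le\rho_1-mt.$$
For $t\ge\tau$, Lemma 2 and (10) give $|\hat s-s|\le\Delta/2$. Lemma 1 then yields $P_\pm(t)\le\max\{\rho_1-mt,\rho_\infty\}$ throughout $[0,t^*)$.

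*Phase C.* Consequently $|s|\le\max\{\rho_1,\rho_\infty\}<\bar\rho$, and $\hat e$ is bounded by Lemma 2. Hence $t^*=\infty$, which proves claims 1 and 2.

Finally, $|s|\le\rho_\infty+C\exp(-lt)$ for some $C$. Passing this bound successively through $\dot s_i=-\lambda_is_i+s_{i+1}$ proves claim 3. ∎

*Remark 2 (comparison with [1]).* In the notation of [1], let $\xi_u=s/\rho_u$. The proof of its Theorem 2 applies the feasibility conditions on a set $\Psi$ in which $u$ ranges over all of $\mathcal U$. It obtains $\frac d{dt}|\xi_u|<0$ where $|\xi_u|=\bar\xi_u$, and $\dot\rho_u<0$ where $\rho_u=\bar\rho_u^+$. Since $|s|=|\xi_u|\rho_u$, those conditions force
$$\tfrac d{dt}|s|<0\quad\text{at } |s|=\bar\rho:=\bar\xi_u\bar\rho_u^+,\quad\text{for every }u\in\mathcal U.$$
They therefore exclude even $\dot x=u$.

By compactness, this inequality gives (F1) with $U=-\bar u$, $D=0$ and $\rho_\infty$ close to $\bar\rho$. Condition (F2) becomes $|s(0)|<\bar\rho$, which follows from the initialization in [1]. Condition (F3) holds because $\sigma=-c\bar u^2\le0$. Thus the hypotheses of [1] give the endpoint $U=-\bar u$, whereas Theorem 1 allows every $U\in[-\bar u,\bar u)$.

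The conditional convergence claim of [1] also has a counterpart here. Whenever both saturations in (7) are inactive, $|s|\le c\bar u^2+\mu+|\hat s-s|$. Claim 3 of Theorem 1 needs no such condition.

### B. Limits of Performance

For $\bar q<\bar u$, define
$$\Phi(\pi)=\inf_{\bar q<U\le\bar u}\frac{(g_2U^2/\bar r)^n}{(g_1(U-\bar q))^{n-1}}.$$
For $n\ge2$, the minimizer is $\min\{\bar u,2n\bar q/(n+1)\}$, which gives $\Phi\ge\Phi_0$. The choice $U=\min\{\bar u,2\bar q\}$ gives $\Phi\le4^n\Phi_0$.

Call $K\subset\mathbb R^n\times\mathcal U$ *viable* if, from each of its points and for each constant $W\in\mathcal W_\pi$, some admissible input keeps $(e,u)$ in $K$ forever. Let $\mathcal V(\pi,E)$ be the family of nonempty, compact, convex, viable sets $K=-K$ on which $|e_1|\le E$.

**Lemma 3.**

*(a) If $E>E^*(\pi)$, then $\mathcal V(\pi,E)\neq\emptyset$.*

*(b) If classes $\pi_j$ converge to a class $\pi$ and every $\mathcal V(\pi_j,E)$ is nonempty, then so is $\mathcal V(\pi,E)$.*

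*Proof.* (a) Fix a strategy with $\limsup|e_1|<E$ for every signal. We claim that there are $t_0,W_0$ such that $|e_1|\le E$ on $[t_0,\infty)$ for all signals agreeing with $W_0$ on $[0,t_0)$.

Suppose not. Starting from any $t_1,W_1$, choose inductively a signal $W_{k+1}$ agreeing with $W_k$ on $[0,t_k+1)$, and a time $t_{k+1}\ge t_k+1$ at which it produces $|e_1|>E$. The limit signal is piecewise continuous. By causality it produces $|e_1(t_k)|>E$ for all $k\ge2$, a contradiction.

Let $\mathcal R$ be the set of states $(e,u)$ reached at times $t\ge t_0$ under signals agreeing with $W_0$ on $[0,t_0)$. It is viable, because the signal may be switched to any constant at time $t$. It is bounded by (5).

The set $-\mathcal R$ is viable by the symmetry $q\mapsto-q$. For fixed $W$, (2) is affine and the admissible inputs form a convex set. Hence the convex hull of $\mathcal R\cup-\mathcal R$ is viable. So is its closure, since admissible inputs have locally uniformly convergent subsequences with admissible limits.

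(b) Sets $K_j\in\mathcal V(\pi_j,E)$ are uniformly bounded by (5). By Blaschke's selection theorem, a subsequence converges in the Hausdorff metric to a compact convex set $K=-K$. Approximate $\chi\in K$ and $W\in\mathcal W_\pi$ by $\chi_j\in K_j$ and $W_j\in\mathcal W_{\pi_j}$. A subsequential limit of the corresponding inputs keeps the state in $K$. ∎

**Theorem 2.** *Let $\bar q<\bar u$. If $n=1$, then $E^*(\pi)=g_2\bar q^{\,2}/\bar r$. If $n\ge2$, then*
$$\frac{\Phi(\pi)}{n^n2^{n-1}}\le E^*(\pi)\le(2^n-2)^{n-1}\Phi(\pi). \tag{11}$$
*On the other hand, $E^*(\pi)=\infty$ if $\bar q>\bar u$, or if $\bar q=\bar u$ and $n\ge2$.*

*Proof. Phase A: overshoot.* Let $\pi$ be any class and $K\in\mathcal V(\pi,E)$. Put $\bar v=\max_Ku$ and $S=\max_Ke_n$. By symmetry, $|u|\le\bar v$ and $|e_n|\le S$ on $K$.

Under $W=(-\bar q,g_1)$, trajectories in $K$ satisfy
$$\dot e_n\ge-b,\qquad b:=g_1(\bar v-\bar q). \tag{12}$$
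Boundedness forces $b\ge0$, so $\bar q\le\bar v\le\bar u$.

Now start at a point with $u=\bar v$ and apply $W=(-\bar q,g_2)$. The rate limit gives $\dot e_n\ge g_2(\bar v+\bar q-\bar rt)$. Integrate up to $t=(\bar v+\bar q)/\bar r$. Since $e_n$ can increase by at most $2S$,
$$S\ge g_2U^2/\bar r,\qquad U:=(\bar v+\bar q)/2. \tag{13}$$
For $n=1$, this gives $E\ge g_2\bar q^{\,2}/\bar r$.

*Phase B: recovery.* Let $n\ge2$. Start at a point with $e_n=S$ and apply $W=(-\bar q,g_1)$, so that $e_n(t)\ge S-bt$ by (12). The $(n-1)$-th forward difference of $e_1$ with step $2h$ gives
$$2^{n-1}E\ge\int_{[0,2h]^{n-1}}e_n(t_1+\dots+t_{n-1})\,dt_1\cdots dt_{n-1}\ge(2h)^{n-1}\big(S-(n-1)bh\big).$$
This holds for all $h>0$, and $S>0$. Hence $b>0$, so $\bar q<\bar u$.

Take $h=S/(nb)$. Using $b=2g_1(U-\bar q)$ and (13),
$$E\ge\frac{S^n}{n^nb^{n-1}}\ge\frac{\Phi(\pi)}{n^n2^{n-1}}. \tag{14}$$
Lemma 3(a) now yields the lower bounds and the infinite cases.

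*Phase C: attainment.* Fix $\bar q<U<\bar u$ and $g_2U^2/\bar r<\rho_\infty<\bar\rho$. Use the controller of Theorem 1 with zero initial state, $N=0$, $G=g_2$, $c=g_2/\bar r$ and all $\lambda_i=\lambda$.

By (6), we may take $|s_i|\le\bar\rho\lambda^{i-n}$ on $\Omega$. The right side of (4) then has modulus at most $(2^n-2)\lambda\bar\rho$. Hence (F1) holds if
$$(2^n-2)\lambda\bar\rho<g_1(U-\bar q).$$
Condition (F2) holds since $P_\pm(0)=g_2U^2/(2\bar r)$, and (F3) follows from (8). The same $\mu$ and $\epsilon$ serve all signals of the class.

Thus $E^*\le\bar\rho\lambda^{1-n}$. For $n\ge2$, let $\lambda$ increase to its bound. Then let $\rho_\infty$ and $\bar\rho$ decrease to $g_2U^2/\bar r$, and take the infimum over $U$. ∎

**Corollary 1.** *Fix any $n$, any surface and a class $\pi$. Consider all plants and references satisfying Assumptions 1–3 for which $(q_s,g)\in\mathcal W_\pi$ at all states and times.*

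1. *If $\bar u>\bar q$ and $\bar r\rho_\infty>g_2\bar q^{\,2}$, then from any compact initial set, (7) and (9) achieve $|s|\le\rho_\infty$ after a finite time. It suffices to take $c=g_2/\bar r$, $N=0$, and $\mu,\epsilon$ sufficiently small.*
2. *If $\bar u<\bar q$ or $\bar r\rho_\infty<g_2\bar q^{\,2}$, then no deterministic causal controller guarantees $\limsup|s|\le\rho_\infty$ for all these plants, from any initial state.*

*Proof.* For claim 1, take $G=g_2$, $U$ slightly above $\bar q$, and $\bar\rho$ large. Then apply (8) and Theorem 1.

For claim 2, take $y_r=0$, $g=\max\{d_2,g_1\}$ and $f=-gd_1-\sum_j\omega_jx_{j+1}$. Then $\dot s=g(u-d_1)$, so any controller induces a strategy for the first-order problem. Lemma 3(a) and Phase A above apply. ∎

### C. Adaptive Recovery of the Best Feasible Accuracy

Let $n\ge2$ and $N=0$. We now remove the gap between the achieved and the optimal accuracy, together with the need to know the class or the initial set.

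*Step 1: the shape of the funnel.* For $\chi=(e,u)$, put
$$F_W(\chi)=\big(Ae+Bg(u-q),\,0\big),\qquad H_\pi(\chi,p)=\max_{W\in\mathcal W_\pi}p^TF_W(\chi)-\bar r|p_{n+1}|.$$
A compact convex set has *margin* $\kappa$ for $\pi$ if $H_\pi(\chi,p)\le-\kappa\|p\|$ whenever $p$ is normal to it at $\chi$.

**Lemma 4.** *Let $\bar q<\bar u$, $\mathcal V(\pi,E')\ne\emptyset$ and $E>E'$. There are a class $\pi'$ with $\mathcal W_\pi\subset\operatorname{int}\mathcal W_{\pi'}$ and a compact convex set $K\subset\mathbb R^n\times\mathcal U$ such that $0\in K$, $|e_1|<E$ on $K$, and $K$ has positive margin for $\pi'$.*

*Proof.* Any $K_0\in\mathcal V(\pi,E')$ has margin zero. Indeed, if $p$ is normal at $\chi$, then for each constant $W$ a trajectory staying in $K_0$ satisfies
$$0\ge p^T(\chi(t)-\chi)\ge t\big(p^TF_W(\chi)-\bar r|p_{n+1}|\big)+o(t).$$

Next set
$$\beta=\tfrac14\min\{\bar q,\bar u-\bar q\},\qquad \varrho=\frac{5g_2\bar q^{\,2}}{\bar r},\qquad k_s=\frac{\bar q+2\beta}{\varrho},\qquad \lambda=\frac{g_1\beta}{2\cdot3^n\varrho}.$$
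With all $\lambda_i=\lambda$, define the polytope
$$K_1=\big\{|s_i|\le(2/\lambda)^{n-i}\varrho\ \ (1\le i\le n),\quad |u+k_ss|\le\beta\big\}.$$
On $K_1$ we have $|u|\le\bar q+3\beta<\bar u$. The right side of (4) has modulus at most $3^n\lambda\varrho=g_1\beta/2$. Consequently $|\dot s|\le3g_2\bar q$ and $k_s|\dot s|\le0.9\bar r$.

The feedback $\dot u=-\bar r(u+k_ss)/\beta$ respects the rate limit on $K_1$. For every $W\in\mathcal W_\pi$, the resulting field points strictly inward on each face:

- On the upper face of $s_i$ with $i<n$, we have $\dot s_i\le-(2/\lambda)^{n-i-1}\varrho$.
- On $s=\varrho$, we have $u\le-\bar q-\beta$, so $\dot s\le-g_1\beta/2$.
- On $u+k_ss=\beta$, we have $\dot u+k_s\dot s\le-0.1\bar r$.

The opposite faces are symmetric. Every normal is a nonnegative combination of the active face normals, so $H_\pi<0$ for all nonzero normals. By compactness, $K_1$ has a margin $\kappa_1>0$.

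Let $K=(1-\theta)K_0+\theta K_1$ with $0<\theta<1$. A normal to $K$ at $(1-\theta)\chi_0+\theta\chi_1$, where $\chi_i\in K_i$, is normal to each $K_i$ at $\chi_i$. Since $H_\pi$ is convex in $\chi$, the set $K$ has margin $\theta\kappa_1$. For small $\theta$, $|e_1|<E$ on $K$. By uniform continuity, half of the margin survives a small enlargement of $\mathcal W_\pi$. ∎

*Step 2: contraction of the funnel.* Given such a set $K$ and $R\ge0$, let
$$T(t)=\max\{1,\ 4R/a-\vartheta t\},\qquad \Lambda=\operatorname{diag}(T^{-n},\dots,T^{-1},1).$$
Use the observer (9) with $\hat e(0)=0$, and the law
$$u_d=\big[\Pi_K\Lambda(\hat e,u)\big]_{n+1},\qquad \dot u=\frac{\bar r}{T}\operatorname{sat}_1\!\Big(\frac{u_d-u}{\mu}\Big),\qquad u(0)=0. \tag{15}$$
Since $u_d\in\mathcal U$ and $T\ge1$, this input is admissible for any plant.

**Lemma 5.** *For $K,\pi',E$ as in Lemma 4, there are $a,\vartheta,\mu,\epsilon>0$, independent of $R$, with the following property. If $\|e(0)\|\le R$ and $W(t)\in\mathcal W_{\pi'}$ for all $t$, then $|e_1(t)|<E\,T(t)^n$ for all $t\ge0$.*

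*Proof.* Write $\pi'=(\bar q',g_1',g_2')$ and let $\kappa$ be the margin. The maps $F_W$ have Lipschitz constant $\ell=\max\{1,g_2'\}$. Choose $a>0$ with $\ell a\le\kappa/4$ and $\max_K|e_1|+a<E$. Put
$$M=a+\max_K\|\chi\|,\qquad \vartheta=\min\Big\{1,\frac{\kappa}{4nM}\Big\},\qquad \mu=\frac{\kappa a}{32\bar r}.$$
Let $\zeta=\Lambda(e,u)$, $\hat\zeta=\Lambda(\hat e,u)$ and $p=\zeta-\Pi_K\zeta$. Almost everywhere,
$$T\dot\zeta=F_W(\zeta)+(0,T\dot u)-\dot T\operatorname{diag}(n,\dots,1,0)\,\zeta. \tag{16}$$

Since $0\in K$, we have $\|p(0)\|\le\|\zeta(0)\|\le a/4$. While $\|p\|\le a$, (16) bounds $\dot\zeta$ independently of $R$ and $\epsilon$. Hence $\|p\|\le a/2$ on some interval $[0,\tau_1]$, with $\tau_1>0$ independent of both.

Next, $4R/a\le T(t)+t\le(1+t)T(t)$. Lemma 2 therefore gives
$$\|\zeta-\hat\zeta\|\le\frac{\|e-\hat e\|}{T}\le k_o\Big(\frac a4(1+t)\epsilon^{1-n}\exp\!\big(-\tfrac t{2\epsilon}\big)+\epsilon g_2'(\bar u+\bar q')\Big).$$
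Fix $\epsilon$ so small that the right side is at most $\mu$ for all $t\ge\tau_1$.

For such $t$, $|u-u_d-p_{n+1}|\le\mu$. If $|p_{n+1}|\ge2\mu$, then $T\dot u=-\bar r\operatorname{sign}p_{n+1}$. In every case, therefore,
$$p_{n+1}T\dot u\le-\bar r|p_{n+1}|+4\bar r\mu.$$
For $t\ge\tau_1$ and $a/2\le\|p\|\le a$, (16) now yields
$$\frac T2\frac d{dt}\|p\|^2\le H_{\pi'}(\Pi_K\zeta,p)+\ell\|p\|^2+4\bar r\mu+n\vartheta M\|p\|\le-\frac\kappa4\|p\|.$$
Thus $\|p\|\le a/2$ for all time, and $|e_1|/T^n=|\zeta_1|<E$. ∎

*Step 3: adaptation.* Fix a tolerance $\eta>0$. For $k\ge1$, let
$$\mathcal P_k=\{\pi:\ \bar q\ge\eta,\ g_2\ge\eta,\ \mathcal V(\pi,k\eta/2)\ne\emptyset\}.$$

This set is compact. Indeed, by Phase B of Theorem 2, its members satisfy $\bar q<\bar u$, and $\Phi_0\le\Phi$ is bounded on it by (14). Since $\Phi_0\ge g_2\bar q^{\,n+1}/\bar r^n$, the bound $g_2$ is bounded above. Since $g_2\bar q^{\,2}\ge\eta^3$, both $g_1$ and $\bar u-\bar q$ are then bounded away from zero. Closedness follows from Lemma 3(b).

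Apply Lemmas 4 and 5 to each $\pi\in\mathcal P_k$, with $E'=k\eta/2$ and $E=(k+1)\eta/2$. Each resulting controller serves a neighborhood of $\pi$, so finitely many serve all of $\mathcal P_k$.

List these controllers in order of increasing $k$. Enter each twice, once fed with $e_1$ and once with $-e_1$. The list is infinite, because $\mathcal P_k\neq\emptyset$ for all large $k$. Entry $j$ has a class $\pi'_j$, a level $E_j$, and a bound $L_j=g_2'(\bar u+\bar q')$ computed from $\pi_j'$. The levels $E_j$ are nondecreasing.

The adaptive controller runs stages $j=1,2,\dots$, each with two parts.

- **Reset.** For $t_u$ time units, drive $u$ to zero at constant rate and record $Y=\max|e_1|$.
- **Tracking.** Restart the clock and run entry $j$ with $R=k_I(Y+L_j)$ and funnel $\rho=E_jT^n$. Pass to stage $j+1$ as soon as $|e_1|\ge\rho$.

This controller depends only on $(n,\bar u,\bar r,\eta)$.

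**Theorem 3.** *Let $n\ge2$, $\bar u,\bar r,\eta>0$ and $N=0$. Consider (1) under Assumptions 2 and 3, with $g$ of constant but unknown sign. Suppose that $(q,|g|)\in\mathcal W_\pi$ along solutions, for an unknown class with $\eta\le\bar q<\bar u$ and $g_2\ge\eta$. Then, for every initial state with $u(0)\in\mathcal U$:*

1. *The input is admissible, finitely many stages occur, and all signals are bounded.*
2. *After the last reset, $|e_1(t)|<\rho(t)$, and $\rho$ becomes constant in finite time.*
3. *For all sufficiently large $t$,*
$$|e_1(t)|<E^*(\pi)+\eta.$$

*Moreover, $\sup\|e\|\le\mathcal B$ for a number $\mathcal B$ depending only on the controller, $\pi$ and a bound on $\|e(0)\|$. The bounds on $q$ and $g$ are needed only where $\|e\|\le\mathcal B+1$.*

*Proof. Phase A.* Both parts of each stage generate admissible inputs, and $u$ is continuous between them. Hence $|e_1^{(n)}|\le2g_2\bar u$. With Assumption 2 and the linearity of (9), this excludes finite escape. Each stage lasts at least $t_u$, so the solution is global.

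*Phase B.* By Theorem 2, $E^*(\pi)<\infty$. Let $k$ be the least integer with $k\eta/2>E^*(\pi)$. By Lemma 3(a), $\pi\in\mathcal P_k$.

If $g<0$, then $-e$ satisfies (2) with gain $|g|$. The list therefore contains an entry $j^*$ with the correct sign such that
$$\mathcal W_\pi\subset\mathcal W_{\pi'_{j^*}},\qquad E_{j^*}=(k+1)\eta/2\le E^*(\pi)+\eta.$$
If stage $j^*$ is reached, (5) gives $\|e\|\le R$ at the end of its reset. By Lemma 5, that stage never ends.

Thus there is a final stage $j\le j^*$. During its tracking part, $|e_1|<E_jT^n$, and $T=1$ after a finite time. Since $E_j\le E_{j^*}$, claims 2 and 3 follow.

*Phase C.* A bound on $\|e\|$ at the start of a stage bounds $e$ during the reset. It therefore bounds $R$ and $T(0)$. During tracking, $|e_1|<E_jT(0)^n$ until the stage ends. The stage has length at least $t_u$, so (5) bounds $\|e\|$ throughout it.

Induction over at most $j^*$ stages gives $\mathcal B$, where we take the larger bound over the two signs. Assumptions 2 and 3 and Lemma 2 then bound $x$, $z$ and $\hat e$.

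Finally, the bound $\mathcal B$ holds for every signal of the class in (2). Suppose the class bounds hold only where $\|e\|\le\mathcal B+1$. Up to a first time with $\|e\|=\mathcal B+1$, the solution would coincide by causality with one driven by a signal of the class. Such a time cannot exist. ∎

*Remark 3.* No deterministic controller can guarantee an ultimate error below $E^*(\pi)$ on the whole class. Hence the absence of derivatives, bounds and control direction costs at most $\eta$ in worst-case ultimate accuracy.

Theorem 3 is an existence result. The sets $K_0$ are not given in closed form, the transient may be large, and the last switching time is not estimated. For a known class, the polytope $K_1$ gives an explicit global design through Lemma 5. It is optimal up to a factor depending only on $n$, since $\max_{K_1}|e_1|=5^n(16\cdot3^n)^{n-1}\Phi_0$.

## V. Illustrative Example

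The conditions of Theorem 1 can be checked without simulation. Consider the ship model of [1, Simulation III],
$$\ddot y+0.422\,\dot y+0.518\,y=1.85\,u,$$
with $y_r=0.5\cos t$, $(y,\dot y)(0)=(1.2,1.5)$, $\bar u=2$ and $\bar r=25$. Choose $u(0)=0$, $\lambda_1=0.5$, $G=1.85$ and $c=G/\bar r=0.074$. Then $s(0)=1.85$ and
$$|gq_s|\le0.078|s|+0.557|e_1|+0.321.$$

For $\bar\rho=2$, (6) gives $|e_1|\le4$, so $|gq_s|\le2.705$. With $U=1.6$ we have $P_0<1.95$ and $\sigma<0.19$. The design is thus feasible with $m=0.25$ and $\rho_\infty=0.19$. For $N=0$ and small $\mu,\epsilon$,
$$|s(t)|\le\max\{2-0.25t,\ 0.19\}.$$

Eventually $|e_1|\le0.4$ and $P_\pm\le0.19$. Lowering $U$ does not increase $P_\pm$, so Theorem 1 applies again from that time, with
$$\bar\rho=0.2,\qquad U=0.32,\qquad m=0.03,\qquad \rho_\infty=0.008.$$
If $\mu$ and $\epsilon$ are small enough for both applications, the same controller gives $\limsup|e_1|\le0.016$. This certifies in advance the steady-state specification $0.1$ used in [1].

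## VI. Conclusions

For the system class of [1], output-feedback performance under amplitude and rate limits can be certified by a weaker, explicit condition, with a funnel known in advance. On classes with bounded load and gain, the threshold for the surface error is exact, and the optimal output error scales as $\bar r^{-n}$. Under the hypotheses of Theorem 3, one controller approaches that optimum globally without knowing the class.

The exact value of $E^*$ for $n\ge2$ remains open, as do extensions of Theorem 3 to noisy measurements and several inputs.
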